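\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Weak Interference Regime of the Cellular Uplink in Which TDMA with Power Control Achieves the Sum-Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a two-user Gaussian multiple access channel (MAC) and a point-to-point link interfere with each other, naively treating interference as noise (TIN) is outperformed by combining TIN with time division multiple access (TDMA). This was shown by Chaaban and Sezgin, who left the sum-capacity at weak interference open. In this paper, the sum-capacity of the real-valued network is determined exactly in the following regime. The powers are arbitrary, the cross gain into the MAC receiver has magnitude below one, and the two cross gains of the MAC users are sufficiently small and not nearly opposite. The thresholds depend on the other parameters and are not computed. The optimal scheme is TDMA-TIN with power control at the point-to-point transmitter. The fraction of the possible gain which is obtained without this power control is found in the weak interference limit. The converse rests on a dimension-free inequality in the spirit of Cram\'er's decomposition theorem. It extends to any number of MAC users whose cross gains have distinct magnitudes and are scaled by a sufficiently small common factor.
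\end{abstract}

\section{Introduction}
Treating interference as noise (TIN) with Gaussian codes achieves the sum-capacity of the 2-user Gaussian interference channel (IC) if the interference is weak enough \cite{SKC,MK,AV}. The situation changes when one of the two links is replaced by a multiple access channel (MAC). The resulting network, made of a MAC and a point-to-point (P2P) channel, is called the PIMAC. Chaaban and Sezgin \cite{CS} showed that if the cross gains of the MAC users differ in magnitude, then successive decoding with TIN (SD-TIN) is strictly worse than time division with TIN (TDMA-TIN), however weak the interference is. They gave an upper bound, and posed the problem of closing the remaining gap.

The capacity of the PIMAC is known in several strong interference cases \cite{CS-EW,ZSCP}. At weak interference, the genie bound of \cite{CS-EW} is tight for equal cross gains, where the network behaves like an IC. For the one-sided network, \cite{ZSCP} gives the sum-capacity under special conditions on the gains and powers. Later results are approximate. Gherekhloo \emph{et al.} \cite{GCDS} found regimes where TDMA-TIN is within a constant gap of the sum-capacity, and high signal-to-noise ratio (SNR) regimes where interference alignment beats it. Constant-gap and degrees-of-freedom results for interfering MACs are given in \cite{FW,JC}. The preprint \cite{JMV} states that SD-TIN is optimal for weakly interfering MACs, but for cross gains of unequal magnitude this conflicts with the comparison in \cite{CS}. To our knowledge, the exact sum-capacity has not been established on any open set of weakly interfering PIMACs.

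In this paper, we establish it on such a set. Fix the powers and a cross gain $|c|<1$ into the MAC receiver, and let $a,b$ be the cross gains of the MAC users. We show that there are $\epsilon_0,\kappa>0$ such that a two-slot scheme achieves the sum-capacity whenever
\begin{equation}\label{regime}
a^2+b^2\le\epsilon_0^2\qquad\text{and}\qquad (a+b)^2\ge\kappa\,(a^2+b^2)^{3/2}.
\end{equation}
This covers all sufficiently weak cross gains of the same sign, and an initial segment of every ray from the origin except those with $a=-b$. The scheme is TDMA-TIN in which the P2P transmitter may use different powers in the two slots. In this regime, no code can improve on \cite{CS} by more than this modification does.

The difficulty in the converse is that the two receivers see different combinations of the MAC codewords. A high MAC rate forces $X_1+X_2$ to look Gaussian through noise. The non-Gaussian features of $X_1$ and $X_2$ might nevertheless cancel in this sum and survive in $aX_1+bX_2$, which would help the P2P receiver. Cram\'er's theorem excludes exact cancellation. Its stability versions, such as \cite{BCG}, concern a fixed dimension, whereas a converse needs a bound which is linear in the divergence and uniform in the block length. We prove such a bound at low SNR, with an extra term that measures how much the signal spaces of the two users overlap. We then show that this overlap costs more rate than it can earn.

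The rest of the paper is arranged as follows. Section \ref{Model} gives the model. The schemes are described in Section \ref{Schemes} and compared in Section \ref{Comparison}. Section \ref{Cramer} proves the Cram\'er-type inequality, and Section \ref{Upper} derives the sum-capacity from it. Sections \ref{Discussion} and \ref{Conclusion} contain a discussion and the conclusion.

\section{System Model}\label{Model}
The outputs of the PIMAC are
\begin{align}
Y_1&=X_1+X_2+cX_3+Z_1,\\
Y_2&=aX_1+bX_2+X_3+Z_2,
\end{align}
where the real gains $a,b,c$ are $h_{12},h_{22},h_{31}$ in the notation of \cite{CS}, and the noises are i.i.d. $\mathcal N(0,1)$. The three messages are independent. Receiver 1 decodes the first two and receiver 2 decodes the third. The codeword $X_i\in\mathbb R^n$ satisfies $\E|X_i|^2\le nP_i$, with $P_i>0$. The sum-capacity $C_\Sigma$ is the supremum of the sum-rates achievable with vanishing average error probability. We write
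\[
\bP=(P_1,P_2,P_3),\qquad P=P_1+P_2,\qquad \epsilon=\sqrt{a^2+b^2},
\]
and assume $|c|<1$ throughout.

Logarithms are natural, and $\|A\|^2=\E|A|^2$ for a random vector $A$. The letter $W$, with or without indices, denotes a standard Gaussian vector, independent of the other variables unless defined in terms of them. The notation $u\lesssim v$ means that $u$ is at most a constant times $v$. Constants never depend on $n$, on $a$ and $b$, or on the input distributions.

\section{Achievable schemes}\label{Schemes}
\subsection{SD-TIN}
Gaussian codes with powers $\bp=(p_1,p_2,p_3)$, successive decoding and TIN achieve the sum-rate
\begin{equation}
C(\bp)=\frac12\log\left(1+\frac{p_1+p_2}{1+c^2p_3}\right)+\frac12\log\left(1+\frac{p_3}{1+a^2p_1+b^2p_2}\right).
\end{equation}
At full power this gives $R_\Sigma^{\rm SD}=C(\bP)$.

Let $C_0\ge C$ be the same function with $a=b=0$. It depends only on $x=p_1+p_2$ and $p_3$:
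\[
C_0=\frac12\log(1+x+c^2p_3)+\frac12\log\frac{1+p_3}{1+c^2p_3}.
\]
Since $|c|<1$, its partial derivatives are positive and its Hessian in $(x,p_3)$ is negative definite. Let $\Upsilon(x,p_3)\ge0$ be the gap between $C_0$ and its tangent plane at $(P,P_3)$. This gap is convex and vanishes only at $(P,P_3)$, so it grows at least linearly at infinity. The value $C_0(\bP)$ is the upper bound $\overline C_{\Sigma2}$ of \cite{CS}.

\subsection{TDMA-TIN with and without power control}
Let user 1 be active for a fraction $\alpha$ of the time and user 2 for the rest. Let user 3 use powers $q_1,q_2\ge0$ in the two slots. This achieves
\begin{equation}\label{Rstar}
R_\Sigma^{*}=\sup_{\substack{0<\alpha<1\\ \alpha q_1+(1-\alpha)q_2=P_3}}
\alpha\, C\left(\frac{P_1}{\alpha},0,q_1\right)+(1-\alpha)\,C\left(0,\frac{P_2}{1-\alpha},q_2\right).
\end{equation}
The TDMA-TIN scheme of \cite{CS} is the restriction $q_1=q_2=P_3$, and we denote its sum-rate by $R_\Sigma^{\rm TDMA}$. By \cite{CS}, $R_\Sigma^{\rm SD}\le R_\Sigma^{\rm TDMA}\le R^*_\Sigma$.

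\section{Power control improves TDMA-TIN}\label{Comparison}
\begin{proposition}\label{Expansion}
Fix $\bP$ and $|c|<1$. As $\epsilon\to0$,
\begin{align}
R_\Sigma^{\rm TDMA}-R_\Sigma^{\rm SD}&=\tfrac14P_1P_2(a^2-b^2)^2\,(\mu+o(1)),& \mu&=1-\frac1{(1+P_3)^2},\\
R_\Sigma^{*}-R_\Sigma^{\rm SD}&=\tfrac14P_1P_2(a^2-b^2)^2\,(\mu^*+o(1)),& \mu^*&=1+\frac{c^4}{(1-c^2)(1+c^2+2c^2P_3)}.
\end{align}
\end{proposition}
\begin{proof}
Put $x_1=P_1/\alpha$ and $x_2=P_2/(1-\alpha)$. The objective in \eqref{Rstar} is at most $C_0(\bP)-\alpha\Upsilon(x_1,q_1)-(1-\alpha)\Upsilon(x_2,q_2)$. Both schemes achieve $C_0(\bP)-o(1)$, so we may restrict attention to choices for which the two subtracted terms are $o(1)$. Since $\alpha x_1=P_1$ and $(1-\alpha)x_2=P_2$, the linear growth of $\Upsilon$ keeps $\alpha$ away from $0$ and $1$. Hence $(x_i,q_i)\to(P,P_3)$ and $\alpha\to P_1/P$.

The sum-rate in a slot is a smooth function of the MAC power, the P2P power, and the interference power at receiver 2. These triples are $(x_1,q_1,a^2x_1)$ and $(x_2,q_2,b^2x_2)$. At their time average, the function equals $R_\Sigma^{\rm SD}$. Let $(\xi,\zeta,w)$ be their difference. By Taylor's formula, the gain over $R_\Sigma^{\rm SD}$ is $\frac14\alpha(1-\alpha)[Q+o(\xi^2+\zeta^2+w^2)]$, where
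\[
Q=-\frac{(\xi+c^2\zeta)^2}{(1+P+c^2P_3)^2}+\frac{c^4\zeta^2}{(1+c^2P_3)^2}-\frac{(\zeta+w)^2}{(1+P_3)^2}+w^2 .
\]
Here $w=(a^2-b^2)x_1+b^2\xi=P(a^2-b^2)+o(|a^2-b^2|+|\xi|)$. The pair $(\xi,\zeta)$ can be chosen freely near zero, and $Q$ is strictly concave in it. For given $w$, the maximum of $Q$ is $\mu^*w^2$, and its maximum subject to $\zeta=0$ is $\mu w^2$. The claim follows since $\alpha(1-\alpha)P^2\to P_1P_2$.
\end{proof}
Since $\mu<1\le\mu^*$, TDMA-TIN is itself strictly suboptimal if $a^2\ne b^2$ and $\epsilon$ is small.

\section{Non-Gaussianity of the interference}\label{Cramer}
\subsection{Standard tools}
For a random vector $A$, let $A_G$ be Gaussian with the same mean and covariance. The non-Gaussianity of $A$ is
\[
\D(A)=D(A\|A_G)=h(A_G)-h(A).
\]
It is the least divergence from the law of $A$ to a Gaussian law, and it is additive over independent vectors. We use the following facts, in which $A$ is centered and $\Cov(A)\preceq\nu\Id$.

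\emph{(D1) Degrading.} Linear maps and the addition of independent Gaussian noise do not increase $\D$. In particular, $\D(B_1X+W_1)\le\D(B_2X+W_2)$ if $B_1^TB_1\preceq B_2^TB_2$.

\emph{(D2) Contraction.} $\D(A+\sqrt\tau W)\le\frac{\nu}{\nu+\tau}\D(A)$. Indeed, the entropy power inequality gives this bound for $A+\sqrt{\tau/\nu}A_G$ with $A_G$ independent of $A$, and (D1) allows us to add the remaining noise.

\emph{(D3) Appending a weak signal.} $\D(A,A'+W)\le\D(A)+\frac12\|A'\|^2$ for any $A'$ jointly distributed with $A$. This follows from the chain rule and the convexity of divergence.

\emph{(D4) Talagrand's inequality \cite{Tal}.} There is a coupling with $\|A-A_G\|^2\le2\nu\D(A)$.

\emph{(D5) Moments.} Let $\psi(u)=u-\log(1+u)$. The divergence from a law with mean $m$ and covariance $\Theta'$ to $\mathcal N(m_0,\Theta)$ is at least
\[
\tfrac12(m-m_0)^T\Theta^{-1}(m-m_0)+\tfrac12\tr\psi\big(\Theta^{-1/2}(\Theta'-\Theta)\Theta^{-1/2}\big).
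\]
Applying this to the conditional laws of $A$ given any $V$ yields
\begin{equation}\label{meantest}
\|\E[A|V]\|^2\le2\nu\,\big(I(A;V)+\D(A)\big).
\end{equation}

\emph{(D6) F\"ollmer's representation \cite{Fol,Leh}.} Let $\Xi$ have finite divergence from $\gamma=\mathcal N(0,\Id)$. For $0\le t\le1$, let $\Xi_t$ be $t\Xi$ plus an independent standard Brownian bridge. Then $v_t=(\E[\Xi|\Xi_t]-\Xi_t)/(1-t)$, $t<1$, is a martingale, the vector $\Xi-\int_0^1v_t\,dt$ has law $\gamma$, and
\begin{equation}\label{follmer}
D\big(\Xi_t\,\|\,\mathcal N(0,t\Id)\big)=\frac12\int_0^t\|v_u\|^2du,\qquad 0<t\le1.
\end{equation}

\subsection{A dimension-free Cram\'er-type inequality}
Fix $L,\sigma\ge1$. In the rest of this section, constants depend only on $L$ and $\sigma$. Let $X_1,X_2\in\mathbb R^n$ be independent and centered, with covariances $K_1,K_2\preceq L\Id$. Put $S=X_1+X_2$ and
\begin{equation}\label{domega}
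d=\D(S+\sigma W),\qquad \omega=\min_{\Pi}\ \big\{\tr((\Id-\Pi)K_1)+\tr(\Pi K_2)\big\},
\end{equation}
where $\Pi$ ranges over the orthogonal projections. The \emph{overlap} $\omega$ is the least power that must be removed to confine the two users to orthogonal subspaces. It is symmetric in the users and vanishes for TDMA.

For an observation $O$ of $X$, let $\rho(X|O)$ be $\E[X|O]$ minus the best linear estimate of $X$ from $O$. Then $\|\rho(X|O)\|^2$ is the difference between the linear and the unrestricted minimum mean-square error (MMSE).

\begin{theorem}\label{ThmCramer}
There is $s_0=s_0(L,\sigma)>0$ such that, uniformly over $0<s\le s_0$ and $i\in\{1,2\}$,
\begin{equation}
\|\rho(X_i|\sqrt sX_i+W)\|^2\lesssim d+s^{3/2}\omega .
\end{equation}
\end{theorem}
It is essential for the converse that the exponent of $s$ exceeds one. The proof shows that the nonlinear part of the estimate can be recovered from a variable $V$ which carries very little information. By \eqref{meantest}, such a variable cannot shift the mean of the nearly Gaussian sum by much.

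The use of the F\"ollmer drift to study near-equality in Gaussian inequalities, as in Step 2 below, comes from \cite{Leh,ELS,Mik}. The idea of deducing low complexity of a gradient from a trace bound on its derivative was suggested by \cite{Eld}.

\begin{proof}
Take $i=1$, and assume $4(L+\sigma^2)\sqrt s\le1$. Define
\[
\Lambda=\Id+sK_1,\qquad U=\Lambda^{-1/2}(\sqrt sX_1+W),\qquad M=\E[X_1|U],\qquad \Gamma=\Cov(X_1|U).
\]
Then $\Id\preceq\Lambda\preceq2\Id$ and $\Cov(U)=\Id$. The error covariance of the linear estimate is $\Gamma_G=K_1\Lambda^{-1}$. It suffices to bound $r=\|F\|^2<\infty$, where
\[
F=\Lambda^{1/2}\rho(X_1|U)=\Lambda^{1/2}M-\sqrt sK_1U.
\]
Let $f$ be the density of $U$ with respect to $\gamma$, which is smooth and positive. Differentiating the Gaussian convolution gives
\[
\nabla\log f=\sqrt sF,\qquad J\triangleq\nabla F=\sqrt s\,\Lambda^{1/2}(\Gamma-\Gamma_G)\Lambda^{1/2}\succeq-\sqrt sK_1\succeq-\tfrac12\Id .
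\]
Moreover,
\begin{equation}\label{basic}
\E\langle U,F\rangle=0,\qquad \E\tr J=-\sqrt s\,r,\qquad \D(U)\le sr/2.
\end{equation}
The first two relations follow from the orthogonality principle, which gives $\Gamma_G-\E\Gamma=\Cov(\rho(X_1|U))$. The third is the Gaussian logarithmic Sobolev inequality $D(U\|\gamma)\le\frac12\|\nabla\log f(U)\|^2$ \cite{Gross}. We put
\[
\delta=\E\tr\psi(J),\qquad \beta=\delta+\sqrt s\,r.
\]

\emph{Step 1: The derivative of $F$ is small.}
Let $\Pi$ attain the minimum in \eqref{domega} and let $\Delta=X_1-\Pi S=(\Id-\Pi)X_1-\Pi X_2$, so that $\|\Delta\|^2=\omega$. Put $Y'=S+\sqrt2\sigma W_0$ and split $W=(W_1+W_2)/\sqrt2$. Then
\begin{align*}
\D(Y',U)&\stackrel{(a)}{\le}\D\big(Y',\ \sqrt{2s}\,\Pi S+W_1,\ \sqrt{2s}\,\Delta+W_2\big)\\
&\stackrel{(b)}{\le}\D\big(Y',\ \sqrt{2s}\,\Pi S+W_1\big)+s\omega\ \stackrel{(c)}{\le}\ d+s\omega,
\end{align*}
where $(a)$ follows by adding the last two components, $(b)$ is (D3), and $(c)$ is (D1) since $\frac1{2\sigma^2}\Id+2s\Pi\preceq\frac1{\sigma^2}\Id$.

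As $X_2$ is independent of $(X_1,U)$, the covariance of $Y'$ given $U$ is $\Gamma+K_2+2\sigma^2\Id$. Its Gaussian counterpart is $\Theta=\Gamma_G+K_2+2\sigma^2\Id$. With $H=\Theta^{-1/2}(\Gamma-\Gamma_G)\Theta^{-1/2}$, the chain rule and (D5) give
\[
\E\tr\psi(H)\le2(d+s\omega).
\]
Now $J=\sqrt s\,THT^T$, where $T=\Lambda^{1/2}\Theta^{1/2}$ has squared operator norm at most $4(L+\sigma^2)$. By Ostrowski's theorem \cite[Thm.~4.5.9]{HJ}, the $k$-th eigenvalue of $J$ equals the $k$-th eigenvalue of $H$ times a factor $\theta_k$, with $0<\theta_k\le4(L+\sigma^2)\sqrt s\le1$. Convexity and $\psi(0)=0$ give $\psi(\theta_ku)\le\theta_k\psi(u)$. Therefore
\begin{equation}\label{delta}
\delta\lesssim\sqrt s\,(d+s\omega).
\end{equation}

\emph{Step 2: The F\"ollmer drift of $U+F$ is close to $F$.}
Let $\Phi(u)=|u|^2/2+s^{-1/2}\log f(u)$ and $\Xi=\nabla\Phi(U)=U+F$. Since $\nabla^2\Phi=\Id+J\succeq\frac12\Id$, the map $\nabla\Phi$ is a diffeomorphism. In particular, $F$ is a function of $\Xi$. By \eqref{basic}, we have $\|\Xi\|^2=n+r$ and
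\[
h(\Xi)=h(U)+\E\log\det(\Id+J)=h(U)-\beta.
\]
Thus the drift in (D6) satisfies
\begin{equation}\label{energy}
\int_0^1\|v_t\|^2dt=2D(\Xi\|\gamma)=2\D(U)+r+2\beta\le r+3\beta.
\end{equation}
Put $\bar v=\int_0^1v_t\,dt$ and $G=\Xi-\bar v\sim\gamma$. By (D4) and \eqref{basic}, we can enlarge the probability space to carry a vector $U'$ with the law of $U$ and with $\|U'-G\|^2\le sr$. Since $\|\bar v\|^2\le r+3\beta$,
\begin{equation}\label{upper}
\|\Xi-U'\|^2\le(1+\sqrt s)\|\bar v\|^2+(1+1/\sqrt s)\,sr\le\|\bar v\|^2+6\beta.
\end{equation}
On the other hand, strong convexity gives
\[
\Phi(U')\ge\Phi(U)+\langle\Xi,U'-U\rangle+\tfrac14|U'-U|^2.
\]
The variable $\Phi(U)$ is integrable because $\D(U)<\infty$, and $U'$ has the law of $U$. Taking expectations, we get
\begin{equation}\label{lower}
\|\Xi-U'\|^2=\|\Xi-U\|^2+2\E\langle\Xi,U-U'\rangle\ge r+\tfrac12\|U'-U\|^2.
\end{equation}
Combining \eqref{energy}--\eqref{lower} with the identity $\int_0^1\|v_t\|^2dt=\|\bar v\|^2+\int_0^1\|v_t-\bar v\|^2dt$ yields
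\[
\tfrac12\|U'-U\|^2+\int_0^1\|v_t-\bar v\|^2dt\le9\beta.
\]
Finally, $F-\bar v=(G-U')+(U'-U)$, and hence
\begin{equation}\label{drift}
\int_0^1\|v_t-F\|^2dt\lesssim\beta.
\end{equation}

\emph{Step 3: $F$ can be recovered from little information.}
Let $\Xi^+=\Xi_{1/2}$ and $\Xi^-=\Xi-\Xi_{1/2}$, so that $\Xi^\pm=(\Xi\pm W_3)/2$. The divergence from this pair to two independent $\mathcal N(0,\Id/2)$ vectors equals $D(\Xi\|\gamma)$. Therefore
\begin{align*}
I(\Xi^+;\Xi^-)&=D(\Xi\|\gamma)-2D\big(\Xi_{1/2}\|\mathcal N(0,\Id/2)\big)\\
&\stackrel{(a)}{=}\frac12\int_0^{1/2}\big(\|v_{t+1/2}\|^2-\|v_t\|^2\big)dt
\stackrel{(b)}{=}\frac12\int_0^{1/2}\|v_{t+1/2}-v_t\|^2dt\stackrel{(c)}{\lesssim}\beta,
\end{align*}
where $(a)$ is \eqref{follmer}, $(b)$ is the martingale property, and $(c)$ follows from \eqref{drift}.

Let $g(\Xi^+)=\E[F|\Xi^+]$. For $t\le1/2$, the chain $F-\Xi^+-\Xi_t$ is Markov and $v_t$ is a function of $\Xi_t$. Hence $\|F-g(\Xi^+)\|\le\|F-v_t\|$, and \eqref{drift} gives $\|F-g(\Xi^+)\|^2\lesssim\beta$. The pairs $(F,\Xi^+)$ and $(F,\Xi^-)$ have the same law, so $\|g(\Xi^+)-g(\Xi^-)\|^2\lesssim\beta$ as well.

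Now draw $V$ from the conditional law of $\Xi^-$ given $\Xi^+$, using fresh randomness. Then $(\Xi^+,V)$ has the law of $(\Xi^+,\Xi^-)$, and $(X_1,X_2,W_0)-U-\Xi^+-V$ is a Markov chain. Data processing and the triangle inequality give
\begin{equation}\label{compress}
I(U;V)\lesssim\beta,\qquad \|F-g(V)\|^2\lesssim\beta.
\end{equation}

\emph{Step 4: Conclusion.}
Let $Y=S+\sigma W_0$. Since $X_2$ and $W_0$ are centered and independent of $V$, we have $\E[Y|V]=\E[X_1|V]=\E[M|V]$. Also $I(Y;V)\le I(U;V)$. Applying \eqref{meantest} to $Y$ and to $U$ gives
\[
\|\E[M|V]\|^2\lesssim\beta+d,\qquad \|\E[U|V]\|^2\lesssim\beta+sr\lesssim\beta.
\]
Hence $\|\E[F|V]\|^2\lesssim d+\beta$. By \eqref{compress} and \eqref{delta},
\[
r\le\|\E[F|V]\|^2+\|F-g(V)\|^2\lesssim d+\beta\lesssim d+s^{3/2}\omega+\sqrt s\,r .
\]
For small enough $s_0$, the last term is absorbed into the left-hand side.
\end{proof}

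\subsection{Application to the interference}
\begin{corollary}\label{CorInt}
If $\epsilon$ is small enough in terms of $L$ and $\sigma$, then
\[
\D(aX_1+bX_2+W)\lesssim\epsilon^2d+(a-b)^2\epsilon^3\omega.
\]
\end{corollary}
\begin{proof}
We may assume $\epsilon>0$. Let $O_t=(\sqrt2\,bS+W_0,\ \sqrt tX_1+W_1)$ and $t_1=2(a-b)^2$. The sum or the difference of the two components of $O_{t_1}$ has the law of $\sqrt2(aX_1+bX_2+W)$.

By the I-MMSE relation \cite{GSV}, applied conditionally on the first component, $\frac{d}{dt}h(O_t)$ is half the MMSE of $X_1$ given $O_t$. For Gaussian inputs with the same covariances, it is half the linear MMSE. Thus
\begin{equation}\label{immse}
\D(aX_1+bX_2+W)\le\D(O_{t_1})=\D(O_0)+\frac12\int_0^{t_1}\|\rho(X_1|O_t)\|^2dt .
\end{equation}
By (D2), $\D(O_0)\lesssim b^2d$.

To bound the integrand, let $X=(X_1,X_2)$, with covariance $K$, and let $s=8\epsilon^2$. We can write $O_t=BX+\widetilde W$, with $\widetilde W$ standard Gaussian and $B^TB\preceq(4b^2+t)\Id\preceq s\Id$. The linear estimate of $X$ is $(\Id+KB^TB)^{-1}KB^TO_t$, so
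\begin{equation}\label{resid}
(\Id+KB^TB)\,\rho(X|O_t)=\E[X-KB^T\widetilde W\,|\,O_t].
\end{equation}
Let $O'=\sqrt sX+W'$, and realize $O_t$ as $s^{-1/2}BO'$ plus independent Gaussian noise. Then $\E[\sqrt sW'|X,\widetilde W]=B^T\widetilde W$. Comparing \eqref{resid} with the same identity for $O'$ gives
\[
(\Id+KB^TB)\,\rho(X|O_t)=(\Id+sK)\,\E[\rho(X|O')\,|\,O_t].
\]
For $sL\le1/2$, this implies $\|\rho(X|O_t)\|\le3\|\rho(X|O')\|$. The vector $O'$ consists of separate observations of the independent vectors $X_1$ and $X_2$. Theorem \ref{ThmCramer} therefore gives $\|\rho(X|O')\|^2\lesssim d+\epsilon^3\omega$. Substituting in \eqref{immse} completes the proof.
\end{proof}

\section{A tight sum-capacity upper bound}\label{Upper}
\begin{theorem}\label{Main}
For every $P_1,P_2,P_3>0$ and $|c|<1$ there are $\epsilon_0,\kappa>0$ such that
\[
C_\Sigma=R^*_\Sigma
\]
for all $(a,b)$ satisfying \eqref{regime}. This includes all $(a,b)$ with $ab\ge0$ and $\epsilon\le\epsilon_0$. For all remaining $(a,b)$ with $\epsilon\le\epsilon_0$, we have $0\le C_\Sigma-R^*_\Sigma\lesssim\epsilon^5$.
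\end{theorem}
\begin{proof}
Only the converse is needed. Constants, and the meaning of ``small $\epsilon$'', depend only on $\bP$ and $c$.

\emph{Step 1: Lagrange multipliers.}
Let $\lambda^0=\nabla C_0(\bP)$, and put
\[
L=\max\{1,\ 2(P+P_3),\ 2/\min_i\lambda_i^0\},\qquad \mathcal B=[0,L]^3.
\]
Let $\overline C$ be the upper concave envelope of $C$ on $\mathcal B$, and let $\lambda$ be a supergradient of $\overline C$ at the interior point $\bP$. With $\ell(\bp)=C(\bp)-\lambda\cdot\bp$, we have
\begin{equation}\label{dual}
\max_{\mathcal B}\ell=\overline C(\bP)-\lambda\cdot\bP .
\end{equation}
Since $C\le\overline C\le C_0$, the envelope converges uniformly to $C_0$ as $\epsilon\to0$. Hence $\lambda$ stays bounded, and each of its limit points is a supergradient of $C_0$ at $\bP$. So $\lambda\to\lambda^0$, and $\lambda_i\ge1/L$ for small $\epsilon$.

For independent inputs in $\mathbb R^n$ with finite covariances $K_i$, define
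\[
\mathcal L=I(X_1,X_2;Y_1)+I(X_3;Y_2)-\sum_i\lambda_i\tr K_i .
\]
Let $\mathcal L_n^*$ be its supremum, without power constraints. It is finite, since the mutual informations grow at most logarithmically in the powers. By Fano's inequality,
\begin{equation}\label{fano}
C_\Sigma\le\lambda\cdot\bP+\limsup_{n\to\infty}\mathcal L_n^*/n .
\end{equation}
Fix inputs with $\mathcal L\ge\mathcal L_n^*-0.1$. As $\mathcal L$ is translation invariant, we take them to be centered.

\emph{Step 2: These inputs satisfy $K_i\preceq L\Id$.}
Let $e$ be a unit vector with $k=e^TK_ie>0$, and let $V=\langle e,X_i\rangle+\sqrt kW$. The inputs remain independent given $V$. Conditioning on $V$ lowers the mutual information term containing $X_i$ by at most $I(X_i;V)\le\frac12\log2$, and it does not lower the other term. It lowers $\tr K_i$ by at least $k/2$ on average, as linear estimation shows. Therefore
\[
\mathcal L_n^*\ge\mathcal L-\tfrac12\log2+\lambda_ik/2.
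\]
This gives $\lambda_ik\le\log2+0.2<1$, and so $k\le L$.

\emph{Step 3: Reduction to Gaussian inputs.}
Let $N_1=cX_3+Z_1$ and $N_2=aX_1+bX_2+Z_2$, so that $Y_1=S+N_1$ and $Y_2=X_3+N_2$. With $B=\Id+a^2K_1+b^2K_2$,
\begin{gather}
I(X_1,X_2;Y_1)+I(X_3;Y_2)=\mathcal G+\D(N_1)+\D(N_2)-\D(Y_1)-\D(Y_2),\label{split}\\
\mathcal G=\frac12\log\frac{\det(\Id+K_1+K_2+c^2K_3)\,\det(B+K_3)}{\det(\Id+c^2K_3)\,\det B}.\nonumber
\end{gather}
We replace interference by Gaussian noise through a coupling, an idea used for the IC in \cite{PW}. If $A$ and $N$ are independent and centered, $\Cov(N)\preceq\nu\Id$ and $\tau>0$, then
\begin{equation}\label{replace}
\D(A+\sqrt{\nu+\tau}\,W)\le\D(A+N)+\frac\nu\tau\D(N).
\end{equation}
To see this, couple $N_G$ with $N$ as in (D4), independently of $A$. By (D3), the right-hand side bounds the non-Gaussianity of the pair $(A+N,\ (N_G-N)/\sqrt\tau+W)$. A linear combination of its components is $A+N_G+\sqrt\tau W$, and (D1) gives \eqref{replace}.

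Define $d$ and $\omega$ by \eqref{domega} with $\sigma^2=2(1+L)$. Taking $\nu=\tau=1+L$ in \eqref{replace} gives
\begin{equation}\label{dbound}
d\le\D(Y_1)+\D(N_1).
\end{equation}
Next, let $\tau=(1-c^2)/3$ and $\theta=\frac{L+1+2\tau}{L+1+3\tau}<1$. For small $\epsilon$, we have $B\preceq(1+\tau)\Id$. Then
\begin{equation}\label{N1}
\D(N_1)\stackrel{(a)}{\le}\D(X_3+\sqrt{1+3\tau}\,W)\stackrel{(b)}{\le}\theta\,\D(X_3+\sqrt{1+2\tau}\,W)\stackrel{(c)}{\le}\theta\,\D(Y_2)+\frac{1+\tau}{\tau}\D(N_2),
\end{equation}
where $(a)$ is (D1) since $c^2(1+3\tau)\le1$, $(b)$ is (D2), and $(c)$ is \eqref{replace}.

Insert \eqref{dbound} and \eqref{N1} in Corollary \ref{CorInt}. For small $\epsilon$, the resulting term $\epsilon^2\D(N_2)$ can be absorbed, which leaves
\[
\D(N_2)\lesssim\epsilon^2\big(\D(Y_1)+\D(Y_2)\big)+(a-b)^2\epsilon^3\omega .
\]
Together with \eqref{N1}, this gives
\[
\D(N_1)+\D(N_2)\le\big(\theta+O(\epsilon^2)\big)\big(\D(Y_1)+\D(Y_2)\big)+\eta\,\omega,\qquad \eta=\kappa_1(a-b)^2\epsilon^3,
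\]
for a constant $\kappa_1>0$. Since $\theta<1$, \eqref{split} shows that for small $\epsilon$,
\begin{equation}\label{gauss}
\mathcal L\le\mathcal G-\sum_i\lambda_i\tr K_i+\eta\,\omega .
\end{equation}

\emph{Step 4: Reduction to one letter.}
Work in an orthonormal basis which diagonalizes $B$. Let $\bp_j=(p_{1j},p_{2j},p_{3j})\in\mathcal B$ collect the $j$-th diagonal entries of $K_1,K_2,K_3$. We claim that replacing the $K_i$ by their diagonals does not decrease $\mathcal G$. The matrix $B$ is unchanged, and Hadamard's inequality handles $\det(\Id+K_1+K_2+c^2K_3)$.

The remaining part, $\log\det(B+K_3)-\log\det(\Id+c^2K_3)$, is concave in $K_3$. Indeed, its second derivative in a symmetric direction $H$ is $\tr(E'HE'H)-\tr(EHEH)\le0$, where
\[
E=(B+K_3)^{-1}\succeq E'=c^2(\Id+c^2K_3)^{-1}\succeq0
\]
because $c^2B\preceq\Id$. This part is also invariant under conjugation of $K_3$ by diagonal sign matrices. Averaging over these matrices proves the claim, so $\mathcal G\le\sum_jC(\bp_j)$.

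Choosing $\Pi$ as the projection on the coordinates with $p_{1j}\ge p_{2j}$ gives $\omega\le\sum_j\min(p_{1j},p_{2j})$. By \eqref{fano} and \eqref{gauss},
\begin{equation}\label{single}
C_\Sigma\le\lambda\cdot\bP+\max_{\bp\in\mathcal B}\big\{\ell(\bp)+\eta\min(p_1,p_2)\big\}.
\end{equation}
With \eqref{dual}, this already shows that $C_\Sigma\le\overline C(\bP)+O(\epsilon^5)$.

\emph{Step 5: Overlap does not pay.}
Put $x=p_1+p_2$. As $\epsilon\to0$, both $\ell$ and $\ell+\eta\min(p_1,p_2)$ converge uniformly on $\mathcal B$ to a constant minus $\Upsilon(x,p_3)$. For small $\epsilon$, every maximizer of either function therefore satisfies $P/2\le x\le L$ and $p_3\ge P_3/2$.

Consider such a point $\bp$. It is the average of $(x,0,p_3)\in\mathcal B$ and $(0,x,p_3)\in\mathcal B$ with weights $p_1/x$ and $p_2/x$. Under these weights, the interference power at receiver 2 has variance $p_1p_2(a^2-b^2)^2$. On $[0,1]$, the function $u\mapsto\frac12\log(1+\frac{p_3}{1+u})$ has second derivative at least $2\kappa_2$, for a constant $\kappa_2>0$. Hence, if $\epsilon^2L\le1$,
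\begin{align}
\frac{p_1}x\ell(x,0,p_3)+\frac{p_2}x\ell(0,x,p_3)-\ell(\bp)&\ge\kappa_2\,p_1p_2(a^2-b^2)^2\nonumber\\
&\ge\frac{\kappa_2P}{4}(a+b)^2(a-b)^2\min(p_1,p_2).\label{jensen}
\end{align}
This is a quantitative form of the convexity observed in \cite{CS}.

Set $\kappa=4\kappa_1/(\kappa_2P)$. Under \eqref{regime}, the right-hand side of \eqref{jensen} is at least $\eta\min(p_1,p_2)$. The maximum in \eqref{single} then equals $\max_{\mathcal B}\ell$, and so $C_\Sigma\le\overline C(\bP)$. If $ab\ge0$, then $(a+b)^2\ge\epsilon^2$, so \eqref{regime} holds for $\epsilon\le\epsilon_0$ once we take $\epsilon_0\le1/\kappa$.

\emph{Step 6: Two slots suffice.}
By Carath\'eodory's theorem, $\overline C(\bP)$ is a finite weighted average of values $C(\bp)$ over points of $\mathcal B$ with mean $\bP$. By \eqref{dual}, each of these points maximizes $\ell$. By \eqref{jensen}, each can be split without loss into a point with $p_2=0$ and a point with $p_1=0$.

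On each of these two faces of $\mathcal B$, the Hessian of $C$ converges uniformly to the negative definite Hessian of $C_0$. So $C$ is concave on each face for small $\epsilon$, and the points on a face can be merged into their mean without loss. Both faces have positive weight since $P_1,P_2>0$. The result is a feasible choice in \eqref{Rstar}. Thus $\overline C(\bP)\le R_\Sigma^*$ for all small $\epsilon$, which completes the proof.
\end{proof}

The same argument applies to larger cells.

\begin{theorem}\label{Many}
Let the MAC have $m\ge2$ users with unit direct gains, powers $P_1,\dots,P_m>0$, and cross gains $\varepsilon g_1,\dots,\varepsilon g_m$, where the $g_i^2$ are distinct. Let the P2P user have power $P_0>0$ and cross gain $|c|<1$. For all sufficiently small $\varepsilon>0$,
\[
C_\Sigma=\sup\ \sum_{i=1}^m\frac{\alpha_i}2\left[\log\left(1+\frac{P_i/\alpha_i}{1+c^2q_i}\right)+\log\left(1+\frac{q_i}{1+\varepsilon^2g_i^2P_i/\alpha_i}\right)\right],
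\]
where the supremum is over $\alpha_i>0$ and $q_i\ge0$ with $\sum_i\alpha_i=1$ and $\sum_i\alpha_iq_i=P_0$.
\end{theorem}
\begin{proof}
Follow the proof of Theorem \ref{Main} with $S=\sum_{i=1}^mX_i$ and $x=\sum_{i=1}^mp_i$, allowing constants to depend on $m$ and the $g_i$. Only two estimates change.

First, apply Theorem \ref{ThmCramer}, with $mL$ in place of $L$, to each pair $(X_i,S-X_i)$, and call its overlap $\omega_i$. By (D1), additivity and the I-MMSE relation,
\[
\D(N_2)\le\sum_i\D(\sqrt m\,\varepsilon g_iX_i+W_i)=\sum_i\frac12\int_0^{m\varepsilon^2g_i^2}\|\rho(X_i|\sqrt sX_i+W)\|^2ds\lesssim\varepsilon^2d+\varepsilon^5\sum_i\omega_i.
\]
This replaces Corollary \ref{CorInt}. The extra term in \eqref{single} becomes $O(\varepsilon^5)$ times
\[
\sum_i\min(p_i,x-p_i)\le\frac4x\sum_{i<k}p_ip_k.
\]

Second, split $\bp$, with weights $p_i/x$, into the $m$ points at which a single MAC user has power $x$. As in \eqref{jensen}, this gains at least $\kappa_2\varepsilon^4\sum_{i<k}(g_i^2-g_k^2)^2p_ip_k$, which dominates the extra term for small $\varepsilon$. Step 6 then yields one slot per user.
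\end{proof}

\section{Discussion}\label{Discussion}
Theorem \ref{Main} and Proposition \ref{Expansion} show how far the bounds of \cite{CS} can be improved. As $\epsilon\to0$ in the regime \eqref{regime}, the largest gain over naive TIN that any code can achieve is
\[
C_\Sigma-R_\Sigma^{\rm SD}=\tfrac14P_1P_2(a^2-b^2)^2(\mu^*+o(1)).
\]
For $a^2\neq b^2$, the fraction of this gain collected by TDMA-TIN tends to $\mu/\mu^*$. This limit is $3/4$ for $P_3=1$ and $c=0$. It approaches one for large $P_3$, and it approaches zero as $P_3\to0$ or $|c|\to1$.

The upper bound $\overline C_{\Sigma2}$ of \cite{CS} exceeds the sum-capacity by
\[
\frac{P_3}{2(1+P_3)}(a^2P_1+b^2P_2)+O(\epsilon^4).
\]
The gap between this bound and TDMA-TIN is therefore due, to leading order, to the bound.

The shape of the regime comes from comparing two effects of overlap. It costs rate in proportion to $(a-b)^2(a+b)^2$, because it evens out the interference power. Through non-Gaussian signaling, it can earn at most a multiple of $(a-b)^2\epsilon^3$. Near $a=b$, the two quantities vanish together. Near $a=-b$, only the cost vanishes, and there we obtain the sum-capacity only to within $O(\epsilon^5)$.

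The thresholds $\epsilon_0$ and $\kappa$ depend on the powers. Theorem \ref{Main} is thus consistent with the alignment gains of \cite{GCDS}, which arise when the received interference powers grow with the SNR. Since the thresholds have not been evaluated, we make no claim about the particular numerical example in \cite{CS}.

\section{Conclusion}\label{Conclusion}
We have determined the sum-capacity of the Gaussian PIMAC when $|c|<1$ and the cross gains of the MAC users are sufficiently weak and not nearly opposite. It is achieved by Gaussian codes, TDMA within the cell, power control at the P2P transmitter, and TIN. It remains open to find explicit thresholds of practical size, to obtain the exact sum-capacity for nearly opposite cross gains, and to treat networks with several users in every cell.

\end{document}
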